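# COMPARISON BOUNDS FOR TWO PARALLEL SYNCHRONOUS ALTERNATING ITERATIVE METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Climent, Perea, Tortosa, and Zamora [Math. Comp. 73 (2004), 691–717] proposed two ways of alternating $q$ multisplittings of a matrix $A$ on $p$ processors. Model 1 synchronizes after every multisplitting, and Model 2 only once per sweep. We compare the spectral radii $\rho_1,\rho_2$ of their stationary versions when $A$ is monotone, $p,q\ge2$, and both models use the same splittings, local iteration counts, and weights. For nonnegative multisplittings with equal weights, we determine the set of possible pairs $(\rho_1,\rho_2)$ up to its boundary. In that case the best constant in $1-\rho_2\le c\,(1-\rho_1)$ is the mean waiting time in an ordered birthday problem, which for fixed $q$ is asymptotic to $\Gamma(1+1/q)(q!)^{1/q}p^{1-1/q}$. Allowing arbitrary scalar weights does not change this order in $p$. If, in addition, the splittings are regular and the matrices to be inverted are M-matrices, the best constant lies between $(q+1)/2$ and $26q$ for every $p$. Examples with $p=q=2$ show that no constant exists for general weights, or for weak nonnegative splittings of only one type.

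## 1. Introduction

Let
$$Ax=b \tag{1}$$
be a real nonsingular linear system to be solved on $p\ge2$ processors. Suppose that processor $l$ has a weighting matrix $E_l$ and $q\ge 2$ splittings
$$A=M_{j,l}-N_{j,l},\qquad j=1,\dots,q, \tag{2}$$
and that it performs $\mu(j,l)\ge1$ local iterations with the $j$th of them (the terminology is recalled in Section 2). Put
$$T_{j,l}=(M_{j,l}^{-1}N_{j,l})^{\mu(j,l)},\qquad H_j=\sum_{l=1}^pE_lT_{j,l}.$$

Building on O'Leary and White [12], Bru, Elsner, and Neumann [4], and Benzi and Szyld [2], Climent, Perea, Tortosa, and Zamora [6] defined two methods from such data. In Model 1 the processors combine their vectors after each splitting. In Model 2 they do so only after running through all $q$ splittings. The iteration matrices are
$$G_1=H_q\cdots H_1,\qquad G_2=\sum_{l=1}^pE_l\,T_{q,l}\cdots T_{1,l}. \tag{3}$$
We write $\rho_i$ for the spectral radius $\rho(G_i)$ and call $1-\rho_i$ the *gap* of Model $i$.

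Both models converge when $A$ is monotone and the splittings are weak nonnegative of the first type [6, Theorems 14 and 18]. For nonnegative splittings and scalar weights, $\rho_1\le\min_j\rho(H_j)$ [6, Theorem 15], while [6, Theorem 19] bounds $\rho_2$ by means of a single dominating splitting. Other comparison theorems for multisplittings are due to Elsner [7], Climent and Perea [5], and Song [16]. In [6] the two models are compared with each other only by experiment, and there Model 1 takes fewer global iterations. We know of no earlier theorem that bounds either rate in terms of the other. A related question, about norms of averaged products of positive semidefinite matrices, was studied by Recht and Ré [14] and by Lai and Lim [10].

Here we ask how much the extra synchronizations of Model 1 can gain or lose. For a monotone matrix, nonnegative splittings, and scalar weights, we show that $\rho_1\ge\rho_2^q$, so they multiply the gap by at most $q$. The possible loss is much larger. The table gives the best constant $c$ in
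$$1-\rho_2\le c\,(1-\rho_1), \tag{4}$$
taken over monotone matrices of all orders. The waiting time $\tau$ is defined in Section 3, and the asymptotic formula is for fixed $q$ and $p\to\infty$.

| Splittings | Weights | Best constant |
|---|---|---|
| regular, each $M_{j,l}$ an M-matrix | scalar | between $(q+1)/2$ and $26q$ |
| nonnegative | equal | $\mathbb E\tau\sim\Gamma(1+1/q)(q!)^{1/q}p^{1-1/q}$ |
| nonnegative | scalar | between $\mathbb E\tau$ and $4q^2p^{1-1/q}$ |
| weak nonnegative of one type, $p=q=2$ | equal | infinite |
| regular, $p=q=2$ | entries $0$ or $1$ | infinite |

For example, with two nonnegative splittings per processor and equal weights, one extra synchronization per sweep can divide the gap by about $\sqrt{\pi p/2}$, and by no more. The experiments of [6] use weights with entries $0$ or $1$, so they fall outside our bounds. The last row of the table shows that some restriction on the weights is unavoidable.

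Section 2 collects the tools. Section 3 treats nonnegative multisplittings and contains the extremal construction. Section 4 treats regular multisplittings, and Section 5 gives the counterexamples.

## 2. Preliminary results

Inequalities between matrices or vectors are entrywise. We write $e$ for the vector of ones, $e_i$ for the unit vectors, and $x_+=\max\{x,0\}$. A nonsingular matrix is **monotone** if its inverse is nonnegative. By an **M-matrix** we mean a monotone matrix with nonpositive off-diagonal entries. We use standard Perron–Frobenius theory [3], in particular the fact that $G\ge0$, $k>0$, and $Gk\le zk$ imply $\rho(G)\le z$.

**Definition 1** (see [6, 17]). Let $A=M-N$ with $M$ monotone. This splitting is

- **regular** if $N\ge0$;
- **weak nonnegative of the first type** if $M^{-1}N\ge0$, and **of the second type** if $NM^{-1}\ge0$;
- **nonnegative** if it is of both types.

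Every regular splitting is nonnegative.

**Definition 2.** Weighting matrices are nonnegative diagonal matrices $E_1,\dots,E_p$ with sum $I$. The weights are **scalar** if $E_l=\alpha_lI$ with $\alpha_l>0$, and **equal** if moreover every $\alpha_l=1/p$.

Throughout this section $A$ is monotone, the splittings (2) are nonnegative, and the weights are scalar. In particular $\rho_1,\rho_2<1$.

We call a pair $(j,l)$ a *letter* and $l$ its *label*. For a word $w=a_1\cdots a_m$ put $T_w=T_{a_m}\cdots T_{a_1}$, with $T_w=I$ for the empty word. A *subsequence* of $w$ is a word obtained by deleting letters. Let
$$K=\{A^{-1}v:\ v\ge0\}.$$
This is a convex cone of nonnegative vectors.

The first lemma is an analogue for splittings of the censoring inequality of Peres and Winkler [13]; see also Fill and Kahn [8]. The identity in its proof is due to Woźnicki [17].

**Lemma 1.** *If $h\in K$ and $w'$ is a subsequence of $w$, then $T_wh\in K$ and $T_wh\le T_{w'}h$.*

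*Proof.* Every splitting satisfies
$$M^{-1}NA^{-1}=A^{-1}-M^{-1}=A^{-1}NM^{-1}.$$
For a nonnegative splitting, it follows that the nonnegative matrix $M^{-1}N$ maps $K$ into $K$ and that $M^{-1}Nh\le h$ for $h\in K$. Its powers have the same properties. Hence $T_{v}T_aT_{u}h\le T_vT_uh$ for all words $u,v$ and every letter $a$. Now delete the letters one at a time. □

The *$l$th block* is the word $w_l=(1,l)\cdots(q,l)$. A *round* is a random word $(1,L_1)\cdots(q,L_q)$ whose labels are independent, with $\Pr(L_j=l)=\alpha_l$. Let $X_m$ be the concatenation of the first $m$ terms of a sequence of independent rounds. Then (3) gives
$$G_1^m=\mathbb E\,T_{X_m},\qquad G_2=\sum_l\alpha_lT_{w_l}.$$

**Lemma 2.** *For every $r\in(\rho_2,1)$ there is $h\in K$ with $h>0$ and $G_2h\le rh$.*

*Proof.* Take $h=\sum_{m\ge0}r^{-m}G_2^mA^{-1}e$. It lies in the closed cone $K$ by Lemma 1. Moreover $h\ge A^{-1}e>0$ and $G_2h=r(h-A^{-1}e)$. □

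Any rule for finding a block in the random word now yields a comparison of the two models.

**Lemma 3.** *Let $\sigma\ge1$ be a stopping time for the sequence of rounds, with $\mathbb E\sigma<\infty$. Let $L$ be a random label such that $\Pr(L=l)=\alpha_l$ and $w_L$ is a subsequence of $X_\sigma$.*

(i) *We have $1-\rho_2\le(\mathbb E\sigma)(1-\rho_1)$.*

(ii) *Suppose that $L$ is independent of $\sigma$. If $0<z\le1$, $\mathbb Ez^{-\sigma}<\infty$, and $\rho_2\,\mathbb Ez^{-\sigma}<1$, then $\rho_1\le z$.*

*Proof.* In part (i) put $z=1$. With $r$ and $h$ as in Lemma 2, define
$$k=\mathbb E\sum_{m=0}^{\sigma-1}z^{-m}T_{X_m}h .$$
This vector is finite because $0\le T_{X_m}h\le h$, and $k\ge h>0$. The event $\{\sigma>m\}$ depends only on $X_m$, and the next round is independent of $X_m$. Therefore, using Lemma 1 in the last step,
$$z^{-1}G_1k=\mathbb E\sum_{m=1}^{\sigma}z^{-m}T_{X_m}h\le k-h+\mathbb E\big[z^{-\sigma}T_{w_L}h\big]. \tag{5}$$

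(i) The last term of (5) is $G_2h\le rh$, and $k\le(\mathbb E\sigma)h$. Hence $G_1k\le\big(1-(1-r)/\mathbb E\sigma\big)k$. Let $r$ decrease to $\rho_2$.

(ii) Choose $r$ with $r\,\mathbb Ez^{-\sigma}\le1$. The last term of (5) is $(\mathbb Ez^{-\sigma})G_2h\le h$, so $G_1k\le zk$. □

## 3. Nonnegative multisplittings

### 3.1. Comparison results for equal weights

Take the labels to be uniformly distributed, and let $\tau$ be the least $m$ such that $X_m$ has some block as a subsequence. The law of $\tau$ depends only on $p$ and $q$. A single round is a block with probability $p^{1-q}$, so $\Pr(\tau>m)\le(1-p^{1-q})^m$. Define
$$g(z)=\mathbb Ez^{-\tau},\qquad \Phi(r)=\inf\{z\in(0,1]:\ g(z)<\infty,\ r\,g(z)<1\},\qquad 0\le r<1 .$$
The function $\Phi$ is nondecreasing. Since $g(z)\ge1/z$, it satisfies $\Phi(r)\ge r$.

**Theorem 1.** *Let $A$ be monotone and let the splittings (2) be nonnegative.*

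(i) *For scalar weights, $\rho_1\ge\rho_2^q$. Consequently $1-\rho_1\le q(1-\rho_2)$.*

(ii) *For equal weights,*
$$\max\{\rho_2^q,\ p^{1-q}\rho_2\}\le\rho_1\le\Phi(\rho_2), \tag{6}$$
*and $1-\rho_2\le(\mathbb E\tau)(1-\rho_1)$.*

*Proof.* (i) By Lemma 1, $G_2$ preserves $K$, and $G_2h\le H_jh$ for all $h\in K$ and all $j$. Since $H_j\ge0$, induction gives $G_2^{qm}h\le G_1^mh$. Take $h=A^{-1}e>0$, take $m$th roots of the maximum norms, and let $m\to\infty$.

(ii) Expanding the product $G_1$ and keeping only the blocks gives $G_1\ge p^{1-q}G_2\ge0$. Together with (i), this proves the lower bound in (6).

A block that is first completed in round $\tau$ ends with the last letter of that round. Let $L$ be the label of this letter. A permutation of the labels preserves the law of the rounds and the value of $\tau$, and it permutes $L$. Thus $L$ is uniform and independent of $\tau$. Lemma 3 gives the two remaining inequalities. □

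Observe that, by part (i), Model 2 is never slower than Model 1 per synchronization. We next show that neither side of (6) can be improved, beginning with the lower bound.

**Example 1.** Let $0\le r<1$ and $0<\theta<1$, and let $W=(1-r)I+ree^T$ have order $p$. Then $A=W^{-1}$ is a symmetric M-matrix. Take equal weights, $\mu(j,l)=1$, and the regular splittings defined by the M-matrices
$$M_{j,l}=A+\frac{\theta}{1-\theta}\,e_le_l^T .$$
Since $W_{ll}=1$, we have $T_{j,l}=\theta We_le_l^T$, and $We_le_l^T$ is idempotent. Hence $G_1=\theta^q(W/p)^q$ and $G_2=\theta^qW/p$. With $\eta=(1+(p-1)r)/p$, which ranges over $[1/p,1)$, we obtain
$$\rho_2=\theta^q\eta,\qquad \rho_1=\eta^{q-1}\rho_2 .$$
Given $s\in(0,1)$, choose $\eta$ slightly larger than $\max\{s,1/p\}$ and put $\theta^q=s/\eta$. Then $\rho_2=s$, and $\rho_1$ is arbitrarily close to $\max\{s^q,p^{1-q}s\}$.

For the upper bound we construct a system whose unknowns record how much of each block has been read. The splittings are of both types because of a duality through the incidence matrix of an order. This device is familiar for Markov chains; see Siegmund [15] and Lorek and Szekli [11].

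**Lemma 4.** *For all $r,\theta\in(0,1)$ there is a monotone matrix of order $q^p$ with nonnegative splittings (2) such that, for equal weights and $\mu(j,l)=1$,*
$$\rho_2=\theta^qr,\qquad\rho_1=\theta^q\Phi(r).$$

*Proof.* Index rows and columns by $\Omega=\{0,\dots,q-1\}^p$, ordered componentwise. Let $o$ be its least element and $\varepsilon_l$ its $l$th unit element. Define
$$W_{yx}=\begin{cases}1,&x\le y,\\ r,&\text{otherwise.}\end{cases}$$
Thus $W=(1-r)Z+ree^T$, where $Z$ is the incidence matrix of the order. In a suitable ordering $Z$ is unit triangular, and $Ze_o=e$. Hence $W=Z\big((1-r)I+re_oe^T\big)$. The second factor has eigenvalues $1-r$ and $1$, so $W$ is nonsingular and $A=W^{-1}$ is monotone.

For a letter $a=(j,l)$ define $S_a\ge0$ by
$$S_ae_x=\begin{cases}e_x,&x_l\ne j-1,\\ e_{x+\varepsilon_l},&x_l=j-1<q-1,\\ r\,e_o,&x_l=j-1=q-1.\end{cases}$$
We call the third case a *reset*.

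If $x_l\neq j-1$, then $(WS_a)_{yx}=W_{yx}$. If $x_l=j-1$, then $(WS_a)_{yx}$ equals $1$ when $x\le y$ and $y_l\ge j$, and equals $r$ otherwise. So $WS_a$ is obtained from $W$ by setting to $r$ all entries with $x_l=y_l=j-1$. In particular $WS_a\le W$. Moreover, row $y$ of $WS_a$ equals

- row $y$ of $W$, if $y_l\ne j-1$;
- row $y-\varepsilon_l$ of $W$, if $y_l=j-1>0$;
- $r$ times the row of $W$ indexed by the greatest element of $\Omega$, if $y_l=j-1=0$.

Therefore $WS_aW^{-1}\ge0$.

The column sums of $S_a$ are at most $1$, so $I-\theta S_a$ is nonsingular. Define $M_a$ by $M_a^{-1}=W(I-\theta S_a)$, and put $N_a=M_a-A$. Then
$$M_a^{-1}\ge0,\qquad M_a^{-1}N_a=\theta WS_aW^{-1}\ge0,\qquad N_aM_a^{-1}=\theta S_a\ge0,$$
so the splittings are nonnegative. If $\widehat G_i$ denotes the matrix in (3) formed with $S_a$ in place of $T_a$, then $\rho_i=\theta^q\rho(\widehat G_i)$.

Starting from any $x$, the block $w_l$ raises the $l$th coordinate to $q-1$, and its last letter causes a reset. Hence $\widehat G_2=re_oe^T$ and $\rho_2=\theta^qr$.

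Now start from $o$ and read random rounds. Until the first reset, $x_l$ is the length of the longest prefix of $w_l$ that is a subsequence of the word read so far. The first reset therefore occurs exactly at the end of round $\tau$. It contributes a factor $r$, and the process starts afresh from $o$. With independent copies $\tau_1,\tau_2,\dots$ of $\tau$, this gives
$$(\widehat G_1^m)_{oo}\ge\sum_{i\ge0}r^i\Pr(\tau_1+\dots+\tau_i=m),$$
and hence
$$\sum_{m\ge0}z^{-m}(\widehat G_1^m)_{oo}\ge\sum_{i\ge0}\big(r\,g(z)\big)^i .$$
For $z>\rho(\widehat G_1)$ the left side is finite, which forces $r\,g(z)<1$. Thus $\rho(\widehat G_1)\ge\Phi(r)$.

On the other hand, Theorem 1 gives $\theta^q\rho(\widehat G_1)\le\Phi(\theta^qr)\le\Phi(r)$ for every $\theta<1$. Since $\widehat G_1$ does not depend on $\theta$, we conclude that $\rho(\widehat G_1)=\Phi(r)$. □

Together, the two constructions fill the interior of the region (6).

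**Theorem 2.** *Let $0<s<1$ and $\max\{s^q,p^{1-q}s\}<t<\Phi(s)$. There is a monotone matrix of order $q^p+p$ with nonnegative splittings (2) such that, for equal weights and $\mu(j,l)=1$, we have $\rho_2=s$ and $\rho_1=t$.*

*Proof.* Example 1 gives a system with $\rho_2=s$ and $\rho_1<t$. Lemma 4, with $r=s$ and $\theta^q=t/\Phi(s)$, gives one with $\rho_2<s$ and $\rho_1=t$. Take their direct sum. □

The interval for $t$ is never empty, because $\Phi(s)\ge s$. So both bounds in (6) are best possible at every value $\rho_2\in(0,1)$. For the gaps we obtain the following.

**Corollary 1.** *For monotone matrices, nonnegative splittings, and equal weights, the smallest constant in (4) is $\mathbb E\tau$, and the constant $q$ in Theorem 1(i) cannot be reduced. For fixed $q$ and $p\to\infty$,*
$$\mathbb E\tau\sim\Gamma(1+1/q)\,(q!)^{1/q}\,p^{1-1/q}. \tag{7}$$

*Proof.* For the constant $q$, let $\theta\to1$ and then $\eta\to1$ in Example 1.

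Suppose that (4) holds throughout the class. Lemma 4 with $\theta\to1$ gives $1-r\le c(1-\Phi(r))$. For $z<1$ close to $1$, take $r=1/g(z)$, so that $\Phi(r)=z$. Then
$$c\ge\lim_{z\to1}\frac{1-1/g(z)}{1-z}=-g'(1)=\mathbb E\tau .$$
By Theorem 1, this value of $c$ is admissible.

To prove (7), fix $x>0$ and put $m=\lfloor xp^{1-1/q}\rfloor$. For $1\le m_1\le\dots\le m_q\le m$, select the $j$th position of round $m_j$ for each $j$, and call these $q$ positions a *chain*. Let $Y$ count the chains whose labels all agree. Then $\tau>m$ if and only if $Y=0$, and
$$\mathbb EY=\binom{m+q-1}{q}p^{1-q}\longrightarrow\frac{x^q}{q!}.$$

The event that the labels of a given chain agree is independent of the family of such events for all chains disjoint from it. In this situation the Chen–Stein bound [1, Theorem 1] states that
$$|\Pr(Y=0)-\exp(-\mathbb EY)|\le\Sigma_1+\Sigma_2 .$$
Here $\Sigma_1$ sums the products of the two probabilities over ordered pairs of intersecting chains, and $\Sigma_2$ sums the joint probabilities over ordered pairs of distinct intersecting chains. There are $O(m^{2q-i})$ pairs sharing exactly $i\ge1$ positions, and each has joint probability $p^{1-2q+i}$. Hence
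$$\Sigma_1=O(m^{2q-1}p^{2-2q})=O(1/m),\qquad \Sigma_2=\sum_{i=1}^{q-1}O\big(p\,(m/p)^{2q-i}\big)=O(p^{-1/q}).$$
It follows that $\Pr(\tau>xp^{1-1/q})\to\exp(-x^q/q!)$.

Independence of the rounds gives $\Pr(\tau>im)\le\Pr(\tau>m)^i$. Applied with $m=\lfloor p^{1-1/q}\rfloor$, this bounds the tail of $\tau/p^{1-1/q}$ exponentially, uniformly for large $p$. By dominated convergence,
$$\frac{\mathbb E\tau}{p^{1-1/q}}\longrightarrow\int_0^\infty\exp(-x^q/q!)\,dx=\Gamma(1+1/q)(q!)^{1/q}.\qquad\square$$

Observe that (7) is also the formula of Klamkin and Newman [9] for the mean number of people needed until $q$ of them share one of $p$ birthdays.

For $p=q=2$ everything is explicit. We have $\Pr(\tau>m)=2\cdot4^{-m}$ for $m\ge1$, and therefore
$$\mathbb E\tau=\frac53,\qquad g(z)=\frac{2z+1}{z(4z-1)}\quad\Big(z>\frac14\Big),\qquad \Phi(r)=\frac{1+2r+\sqrt{1+20r+4r^2}}8 .$$

### 3.2. Comparison results for scalar weights

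With unequal weights, the label of the first completed block need not have the law required in Lemma 3. The order $p^{1-1/q}$ nevertheless persists. To prove this we use a test vector built from componentwise minima.

**Theorem 3.** *Let $A$ be monotone, let the splittings (2) be nonnegative, and let the weights be scalar. Then (4) holds with*
$$c=\min\{1+(p-1)(q-1),\ 4q^2p^{1-1/q}\}.$$

*Proof.* Let $L$ be the first label of the first round, and let $\sigma$ be the least $m$ such that $w_L$ is a subsequence of $X_m$. Given $L=l$, each of the other $q-1$ letters of $w_l$ causes a mean delay of $1/\alpha_l-1$ rounds. Hence
$$\mathbb E\sigma=1+(q-1)\sum_l(1-\alpha_l)=1+(p-1)(q-1),$$
and Lemma 3(i) gives the first constant.

Put $\lambda=p^{1/q}$. If $\lambda<2$, the first constant is at most $pq\le2qp^{1-1/q}$ and we are done. So assume $\lambda\ge2$. Take $r$ and $h$ from Lemma 2, and put
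$$\gamma=\frac{1-r}{pq},\qquad m_d=\lceil\lambda^d\rceil,\qquad h_{0,l}=h,\qquad h_{d,l}=T_{d,l}\cdots T_{1,l}h .$$
For $0\le d<q$ and a set $\Lambda$ of at most $m_d$ labels, let
$$f_{d,\Lambda}=\Big(1-\frac{|\Lambda|}{m_d}\Big)h+\frac1{m_d}\sum_{l\in\Lambda}\Big(h_{d,l}+\frac{d\gamma}{\alpha_l}h\Big)\in K .$$
Let $k_d$ be the componentwise minimum of $f_{d,\Lambda}$ over all such $\Lambda$, and let $k=k_0+\dots+k_{q-1}$. Since $k_0=h$ and $0\le k_d\le h$, we have $h\le k\le qh$. For every word $w$ and every admissible $\Lambda$,
$$T_wk_d\le T_wf_{d,\Lambda}\le f_{d,\Lambda}. \tag{8}$$
Hence $G_1k_d\le k_d$ for all $d$. We show that in each component one of these inequalities holds with a definite margin.

Fix a component $i$ and put
$$u_{d,l}=\frac{\alpha_l}{\gamma}\Big(1-\frac{(h_{d,l})_i}{h_i}\Big).$$
Then $0=u_{0,l}\le u_{1,l}\le\dots\le u_{q,l}$, and $G_2h\le rh$ gives $\sum_lu_{q,l}\ge pq$. In this notation,
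$$(f_{d,\Lambda})_i=h_i-\frac{\gamma h_i}{m_d}\sum_{l\in\Lambda}\frac{u_{d,l}-d}{\alpha_l}. \tag{9}$$
Let $\beta_0=0$, and let $\beta_d=\sum_l(u_{d,l}-d+1)_+$ for $1\le d\le q$. We have $\beta_0<1$ and $\beta_q\ge pq-p(q-1)=\lambda^q$. So we can fix $d<q$ with
$$\beta_d<\lambda^d,\qquad\beta_{d+1}\ge\lambda^{d+1}.$$
The set $\Lambda_0=\{l:u_{d,l}>d\}$ satisfies $|\Lambda_0|\le\beta_d<m_d$. It therefore minimizes (9), and it remains admissible if one label is added.

Let $w$ be a round whose $(d+1)$st label is $l$. Take $\Lambda=\Lambda_0\cup\{l\}$ if $u_{d+1,l}>d$. Otherwise $l\notin\Lambda_0$, and we take $\Lambda=\Lambda_0$. By Lemma 1, $T_wh_{d,l}\le h_{d+1,l}$, and $T_w$ increases none of the other terms of $f_{d,\Lambda}$. Thus (8) and (9) give
$$(T_wk_d)_i\le(k_d)_i-\frac{\gamma h_i}{m_d\alpha_l}\big[(u_{d+1,l}-d)_+-(u_{d,l}-d)_+\big].$$
Average over $w$, and use $\sum_l(u_{d,l}-d)_+\le\beta_d$ and $m_d\le2\lambda^d$. We obtain
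$$(k_d-G_1k_d)_i\ge\frac{\gamma h_i}{m_d}(\beta_{d+1}-\beta_d)\ge\frac{\gamma h_i(\lambda-1)}2\ge\frac{\gamma\lambda}4h_i .$$

Since $i$ was arbitrary,
$$G_1k\le k-\frac{\gamma\lambda}4h\le\Big(1-\frac{\gamma\lambda}{4q}\Big)k .$$
Hence $1-\rho_1\ge(1-r)/(4q^2p^{1-1/q})$. Let $r$ decrease to $\rho_2$. □

By Corollary 1, the exponent $1-1/q$ cannot be lowered. We do not claim that the factor $q^2$ is optimal.

## 4. Regular multisplittings

The set $\Omega$ in Lemma 4 is only partially ordered. For the usual regular splittings of an M-matrix, all the iterations can instead be represented along one totally ordered path, and the dependence on $p$ disappears. We first prove the estimate on a path.

**Lemma 5.** *Let $\varphi_{j,l}$, for $1\le j\le q$ and $1\le l\le p$, be nondecreasing maps of $\{0,\dots,\zeta\}$ into itself with $\varphi_{j,l}(t)>t$ for $t<\zeta$. Let $L,L_1,\dots,L_q$ be independent labels with law $(\alpha_l)$, and put*
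$$F=\varphi_{q,L_q}\circ\dots\circ\varphi_{1,L_1},\qquad F_l=\varphi_{q,l}\circ\dots\circ\varphi_{1,l}.$$
*Let $U(t)$ and $V(t)$ be the mean numbers of independent copies of $F$ and of $F_L$, respectively, needed to carry $t$ to $\zeta$. Then $U(0)\le26q\,V(0)$.*

*Proof.* The maps are nondecreasing, so $U$ and $V$ are nonincreasing. Define measures $u,v$ on $\{0,\dots,\zeta-1\}$ by $u_t=U(t)-U(t+1)$ and $v_t=V(t)-V(t+1)$. Their total masses are $U(0)$ and $V(0)$. Write $u[s,s')$ for the mass of $\{t:s\le t<s'\}$, and similarly for $v$. Conditioning on the first map gives
$$\mathbb E\,u[t,F(t))=1,\qquad\sum_l\alpha_l\,v[t,F_l(t))=1\qquad(t<\zeta). \tag{10}$$
For both measures we also use the elementary inequality
$$u[s,s')^2\le2\sum_{s\le t<s'}u_t\,u[t,s'). \tag{11}$$

Fix $l$. The intervals $J_m=[F_l^m(0),F_l^{m+1}(0))$, $m\ge0$, partition $\{0,\dots,\zeta-1\}$. Put
$$\mathcal U_l=\sum_mu(J_m)^2,\qquad\mathcal V_l=\sum_mv(J_m)^2 .$$
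For $t\in J_m$ we have $F_l^{m+1}(0)\le F_l(t)\le F_l^{m+2}(0)$. The upper bound on $F_l(t)$ and the Cauchy–Schwarz inequality give
$$\sum_tu_t\,v[t,F_l(t))\le\sum_mu(J_m)\big(v(J_m)+v(J_{m+1})\big)\le2\sqrt{\mathcal U_l\mathcal V_l}.$$
Averaging over $l$, and using (10) and Cauchy–Schwarz again, we get
$$U(0)^2\le4\Big(\sum_l\alpha_l\mathcal U_l\Big)\Big(\sum_l\alpha_l\mathcal V_l\Big). \tag{12}$$
The lower bound on $F_l(t)$ and (11) give $\mathcal V_l\le2\sum_tv_t\,v[t,F_l(t))$. By (10),
$$\sum_l\alpha_l\mathcal V_l\le2V(0). \tag{13}$$

To estimate $\mathcal U_l$, split $J_m$ into $q$ possibly empty intervals $[s_{j-1},s_j)$, where $s_0=F_l^m(0)$ and $s_j=\varphi_{j,l}(s_{j-1})$. Let $j(t,l)$ be the index $j$ of the interval containing $t$. For that index $\varphi_{j,l}(t)\ge s_j$. Hence Cauchy–Schwarz and (11) give
$$\mathcal U_l\le2q\sum_tu_t\,u[t,\varphi_{j(t,l),l}(t)). \tag{14}$$

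Now fix $t$. Put $Z_j=u[t,\varphi_{j,L_j}(t))$ if $j(t,L_j)=j$, and $Z_j=0$ otherwise. The variables $Z_j$ are independent, and $\sum_j\Pr(Z_j>0)\le\sum_l\alpha_l=1$. With $\kappa=1-\exp(-1)$, it follows that for every $x>0$,
$$\Pr\big(\max_jZ_j>x\big)\ge1-\exp\Big(-\sum_j\Pr(Z_j>x)\Big)\ge\kappa\sum_j\Pr(Z_j>x).$$
Since $F(t)\ge\varphi_{j,L_j}(t)$ for each $j$, (10) gives $\mathbb E\max_jZ_j\le1$. Integrating over $x$, we find
$$\sum_l\alpha_l\,u[t,\varphi_{j(t,l),l}(t))=\sum_j\mathbb EZ_j\le1/\kappa .$$
By (14), $\sum_l\alpha_l\mathcal U_l\le2qU(0)/\kappa$. Substituting this and (13) into (12) gives $U(0)\le(16/\kappa)\,qV(0)\le26qV(0)$. □

The next theorem assumes a common upper bound for the matrices $M_{j,l}$, as does [6, Theorem 19].

**Theorem 4.** *Let $A$ be monotone, let the splittings (2) be regular, and let the weights be scalar. Suppose that some monotone matrix $M$ satisfies $M_{j,l}\le M$ for all $j,l$. Then*
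$$\frac{1-\rho_1}{q}\le1-\rho_2\le26q\,(1-\rho_1).$$
*Such an $M$ exists whenever every $M_{j,l}$ is an M-matrix.*

*Proof.* For the last assertion take a large multiple of $I$. The left inequality is Theorem 1(i).

For the right inequality, put $P=M^{-1}(M-A)$, and put $Q_a=M^{-1}N_a$ for each letter $a$. Then $0\le Q_a\le P$. Also $\rho(P)<1$, because $A=M-(M-A)$ is a regular splitting of a monotone matrix [3]. Since $M^{-1}M_a=I-(P-Q_a)$,
$$M_a^{-1}N_a=\sum_{s\ge0}(P-Q_a)^sQ_a. \tag{15}$$

Take $r$ and $h$ from Lemma 2. Then $h-Ph=M^{-1}Ah\ge0$. After conjugating $P$, the $Q_a$, and all iteration matrices by $\operatorname{diag}(h)$, we may assume that $Pe\le e$ and $G_2e\le re$.

Run the Markov chain with substochastic transition matrix $P$ from a state $i$. It occupies states $\xi_0,\dots,\xi_{\zeta-1}$ and is killed at an almost surely finite time $\zeta$. For each letter $a$, independently mark each step $x\to y$ of the chain with $a$, with probability $(Q_a)_{xy}/P_{xy}$. Let $\psi_a(t)$ be the arrival time of the $\mu(a)$th step marked $a$ after time $t$, or $\zeta$ if there is no such step. These maps are nondecreasing on $\{0,\dots,\zeta\}$, and $\psi_a(t)>t$ for $t<\zeta$.

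The right side of (15) is the transition matrix from the present state to the end of the next step marked $a$. The strong Markov property therefore gives
$$(T_{a_1}\cdots T_{a_m}e)_i=\Pr\big(\psi_{a_m}\circ\dots\circ\psi_{a_1}(0)<\zeta\big).$$
Apply Lemma 5 to each marked path, with $\varphi_{j,l}=\psi_{(q+1-j,\,l)}$, and average over the paths. This yields
$$\sum_{m\ge0}(G_1^me)_i=\mathbb E\,U(0)\le26q\,\mathbb E\,V(0)=26q\sum_{m\ge0}(G_2^me)_i\le\frac{26q}{1-r}.$$
Hence $1/(1-\rho_1)\le\|(I-G_1)^{-1}\|_\infty\le26q/(1-r)$. Let $r$ decrease to $\rho_2$. □

Example 1 shows that the left inequality is sharp. The following example shows that the right one has the correct order in $q$ for every $p$.

**Example 2.** Let $0<r<1$, and let $A=I-P$ have order $q$, where $(Px)_1=rx_q$ and $(Px)_j=x_{j-1}$ for $j\ge2$. Take equal weights $\alpha=1/p$ and $\mu(j,l)=1$. For $t>0$, consider the regular splittings defined by the M-matrices
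$$M_{j,1}=A+t(I-e_je_j^T),\qquad M_{j,l}=A+tI\quad(l\ge2).$$
As $t\to\infty$, we have $T_{j,1}\to I-e_je_j^TA$ and $T_{j,l}\to I$ for $l\ge2$. Thus $G_2$ tends to $(1-\alpha)I+\alpha r\,ee_q^T$, whose gap is $\alpha(1-r)$. The matrix $G_1$ tends to the SOR matrix of $A$ with relaxation parameter $\alpha$.

Given $z\in(1-\alpha,1)$, choose
$$r=\frac{(z-1+\alpha)^q}{\alpha^qz^{q-1}}\in(0,1).$$
Then $x_j=\big(\alpha z/(z-1+\alpha)\big)^{j-1}$ defines a positive eigenvector of this nonnegative SOR matrix, with eigenvalue $z$. So $z$ is its spectral radius. Letting $t\to\infty$ and then $z\to1$, we get
$$\frac{1-\rho_2}{1-\rho_1}\longrightarrow\alpha\,\frac{dr}{dz}\Big|_{z=1}=q-\frac{q-1}p\ge\frac{q+1}2 .$$

Regular splittings without a common monotone upper bound $M$ are covered by Theorem 3. We do not know whether they too admit a constant independent of $p$.

## 5. Counterexamples

We finally show that neither gap need bound the other if the weights are not scalar, or if the splittings are of only one type. In both examples $p=q=2$ and $\mu(j,l)=1$.

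**Example 3.** Let $0<r<1$ and
$$A=\begin{bmatrix}1&-r\\-r&1\end{bmatrix},\qquad E_l=e_le_l^T .$$
The choices $M=I$ and $M=A$ give regular splittings with iteration matrices $J=I-A$ and $0$, respectively.

- If $T_{2,1}=T_{1,2}=J$ and $T_{1,1}=T_{2,2}=0$, then $G_1=r^2e_1e_1^T$ and $G_2=0$.
- If $T_{1,1}=T_{2,1}=J$ and $T_{1,2}=T_{2,2}=0$, then $G_1=0$ and $G_2=r^2e_1e_1^T$.

So either model can be exact while the other is arbitrarily slow. In the first case $\rho(H_1)=\rho(H_2)=0$, which also shows that the hypothesis on the weights cannot be removed from [6, Theorem 15].

**Example 4.** Take equal weights. Let $B_{j,l}\ge0$ be any square matrices of a common order with row sums at most $1$. Choose $0<\theta<1$ and $\varepsilon>0$ with $\theta(1+\varepsilon)\le1$, and put
$$W=ee^T+\varepsilon I,\qquad A=W^{-1},\qquad M_{j,l}^{-1}=(I-\theta B_{j,l})W .$$
The entries of $\theta B_{j,l}W$ are at most $1$, so $M_{j,l}^{-1}\ge0$. We thus have weak nonnegative splittings of the first type of a symmetric M-matrix, with $T_{j,l}=\theta B_{j,l}$.

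First take order $2$, with $B_{2,l}=ee_l^T$ and $B_{1,l}=e_le_l^T$. Then $\rho_2=\theta^2$ and $\rho_1=\theta^2/2$. Hence $(1-\rho_1)/(1-\rho_2)$ is unbounded as $\theta\to1$.

Next let $C$ be the $m\times m$ matrix with ones on the superdiagonal, and $R$ the $m\times m$ matrix with ones in the first column, all other entries being zero. In order $2m$, take
$$B_{2,l}=ee_l^T\otimes I_m,\qquad B_{1,l}=e_le_l^T\otimes C+(I_2-e_le_l^T)\otimes R .$$
Then
$$G_2=\theta^2\,\frac{ee^T}2\otimes C,\qquad G_1=\theta^2\,\frac{ee^T}2\otimes\frac{C+R}2 .$$
Since $C$ is nilpotent, $\rho_2=0$. The matrix $C+R$ is a companion matrix of $x^m-x^{m-1}-\dots-1$, whose positive root tends to $2$ as $m\to\infty$. Hence $\rho_1$ can be arbitrarily close to $1$.

Transposing the splittings and interchanging $j=1$ and $j=2$ gives the same spectral radii with splittings of the second type.
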